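# Size versus generalization for cascades of discrete perceptrons on noisy Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Constructive learning algorithms seek a small network with zero training error. This paper determines how small such a network can be at each level of generalization error. The inputs are $N=\lfloor\alpha d\rfloor$ standard Gaussian vectors in $\mathbb R^d$. The labels come from a fixed teacher network of the same type as the student and are flipped independently with probability $\eta\in(0,1/2)$. Weights are real, and the limit $d\to\infty$ is followed by $\alpha\to\infty$. The exact size–error curve is found for multiplexed cascades, one-hidden-layer threshold networks, and multilayer threshold networks. For the last two types, every smallest consistent network disagrees with the teacher with probability tending to $\eta$. The cascade has a discontinuous transition at $\eta_c\approx0.1100$, where the noise entropy is half a bit. Below $\eta_c$ its error also tends to $\eta$. Above $\eta_c$ the error of every smallest cascade tends to $1/2$, even if the teacher is a single perceptron. The constructions prove existence and are not efficient algorithms.

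**Key words:** Discrete perceptron, cascade model, parity machine, network size, generalization, label noise

## 1. Introduction

A single discrete perceptron realizes only linearly separable classifications. Constructive methods add neurons until the whole training set is classified correctly. Tiling [2] builds a multilayer network, while sequential learning [3] and CARVE [4] build one hidden layer. Genç and Güzeliş [1] build a cascade in which a multiplexer chooses between the output of each neuron and its complement. These methods are usually compared by the number of neurons they use, in the expectation that fewer neurons generalize better. The experiments in [1] report both size and generalization, but no relation between the two is proven there.

The size needed for purely random labels is the subject of storage capacity theory. Baum [5] gave a construction by thin slabs, and Mitchison and Durbin [6] gave a counting bound. Replica calculations for parity machines of fixed architecture predict a phase of memorization without generalization [7].

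For noisy labels, a consistent learner is called *tempered* if its error stays between the optimal and the trivial value, and *catastrophic* if it is no better than guessing [8]. Manoj and Srebro [9] proved that the shortest consistent program is tempered. The closest earlier result is that of Harel et al. [10]. They proved tempered behavior for weight-minimal threshold networks with binary weights, Boolean inputs, depth at least 16, and $N=\omega(d^2\log d)$ samples. These results rest on the ability of the model to store the noise at essentially its entropy.

This paper shows that, on Gaussian data, cascades and one-hidden-layer networks lack that ability, and it determines what happens instead. Both types need two neurons for each neuron's worth of information that is stored without destroying the signal. A cascade can also use its neurons at full efficiency, but only in regions where its output is scrambled. When the noise is strong enough, scrambling everything is the cheapest solution.

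The model is defined in Section 2, and the results are stated in Section 3. Section 4 proves the lower bounds, and Section 5 gives matching constructions. Section 6 concludes the paper.

## 2. Model

A *perceptron* is a constant or the indicator of an open or closed half-space.

**Definition 1 (Network types)**

- A *cascade* of size $K$ is the exclusive-or of $K$ perceptrons.
- A *one-hidden-layer network* of size $K$ is a threshold function, with arbitrary real weights, of $K$ perceptrons.
- A *multilayer network* of size $K$ is a feedforward network of $K$ threshold neurons. Each neuron reads either the input vector or outputs of other neurons, but not both.

The first type is the network of [1]. A multiplexer with data inputs $z,\bar z$ and selector $u$ returns $z\oplus u$, and the last selector is 0.

Let $\gamma$ denote standard Gaussian measure. The *teacher* $T$ is a fixed network that reads the first $m\ge1$ coordinates. A single perceptron is a teacher of all three types. The training set consists of $N=\lfloor\alpha d\rfloor$ pairs

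$$X_i\sim\gamma,\qquad Y_i=T(X_i)\oplus\xi_i,\qquad \Pr(\xi_i=1)=\eta\in(0,1/2),$$

where all $X_i$ and $\xi_i$ are independent.

**Definition 2 (Consistency, error, and normalized size)** A network $F$ of size $K$ is *consistent* if $F(X_i)=Y_i$ for all $i$. Its error and normalized size are

$$\operatorname{err}(F)=\gamma(F\ne T),\qquad \kappa(F)=\frac{K\ln\alpha}{\alpha}.$$

Put

$$L(q)=\eta\ln\frac1q+(1-\eta)\ln\frac1{1-q},\qquad H=L(\eta).$$

The function $L$ is strictly convex, and its minimum is the noise entropy $H$.

**Definition 3 (Size functions)** For $p\in(0,1)$, the size functions of the three types are

$$\sigma_{\rm mul}(p)=L(p),\qquad \sigma_{\rm one}(p)=2L(p),$$

$$\sigma_{\rm cas}(p)=\inf\Big\{2bL(q)+(1-b)\ln2\ :\ bq+\tfrac{1-b}2=p,\ b\in[0,1],\ q\in(0,1)\Big\}.\tag{1}$$

Thus $\sigma_{\rm cas}$ is the lower convex envelope of the curve $2L$ and the single point $(1/2,\ln2)$.

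## 3. Size and generalization

**Theorem 1** *Fix a network type with size function $\sigma$, a teacher of that type, and numbers $\eta\in(0,1/2)$, $p\in(0,1)$, and $\varepsilon,\kappa_0>0$. For every sufficiently large $\alpha$, the following hold with probability tending to 1 as $d\to\infty$.*

*(a) Every consistent network $F$ of this type with $\kappa(F)\le\kappa_0$ satisfies $\kappa(F)\ge\sigma(p')-\varepsilon$ for some $p'\in(0,1)$ with $|p'-\operatorname{err}(F)|\le\varepsilon$.*

*(b) Some consistent network $F$ of this type satisfies $|\operatorname{err}(F)-p|\le\varepsilon$ and $\kappa(F)\le\sigma(p)+\varepsilon$.*

Let $\eta_c\approx0.1100$ be the noise level at which $2H=\ln2$.

**Theorem 2** *Fix a network type, a teacher of that type, $\eta\in(0,1/2)$, and $\varepsilon>0$. For cascades, assume $\eta\ne\eta_c$. For every sufficiently large $\alpha$, with probability tending to 1 as $d\to\infty$, every consistent network of minimum size has normalized size and error within $\varepsilon$ of the values in Table 1.*

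**Table 1.** Smallest consistent networks.

| Type | Normalized size | Error |
|---|---|---|
| Multilayer | $H$ | $\eta$ |
| One hidden layer | $2H$ | $\eta$ |
| Cascade, $\eta<\eta_c$ | $2H$ | $\eta$ |
| Cascade, $\eta>\eta_c$ | $\ln2$ | $1/2$ |

**Proof** Apply Theorem 1 with a small tolerance and with $p$ a minimizer of $\sigma$. A smallest network then has normalized size close to $\min\sigma$, and its error is close to a near-minimizer of $\sigma$. Near-minimizers of $L$ are close to $\eta$.

The cost in Eq. (1) equals $\ln2+b\,(2L(q)-\ln2)$. If $2H<\ln2$, it is nearly minimal only when $b$ is close to 1 and $q$ is close to $\eta$. If $2H>\ln2$, it is nearly minimal only when $b$ is close to 0. □

An error of $\eta$ corresponds to a risk of $2\eta(1-\eta)$ on fresh noisy labels. The failure above $\eta_c$ is caused by minimizing the size. Indeed $\sigma_{\rm cas}\le\sigma_{\rm one}$ everywhere, and any fixed positive error is reached by a cascade that is larger by only a constant factor.

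Throughout the proofs,

$$\ell=\ln\alpha,\qquad \Lambda=\exp(\sqrt\ell).$$

The symbols $O$ and $o$ refer to $\alpha\to\infty$. They are uniform in $d$ and in the network, but may depend on fixed parameters. The symbol $O_\alpha(1)$ denotes a bound independent of $d$.

## 4. Lower bound

The weight vectors are split into a shared subspace and well-spread remainders. The shared part is paid for twice. The remainders have almost no effect on a threshold output, and they either leave an exclusive-or unchanged or scramble it.

Three standard facts are used.

- A subset of a ball of radius $R$ in an $n$-dimensional normed space contains a $\delta$-net of at most $(1+2R/\delta)^n$ points.
- Moving the unit weight vector and the threshold of a perceptron by $\delta$ changes its output on a set of measure $O(\delta)$.
- For unit vectors $u,v$ and a standard Gaussian $Z$, Rice's formula along the arc from $u$ to $v$ gives

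$$\Pr\big(\mathbf 1[u\cdot Z>t]\ne\mathbf 1[v\cdot Z>t]\big)\le|u-v|\,e^{-t^2/2}.\tag{2}$$

### 4.1. Spread families

A family $(u_j)$ has *frame bound* $D$ if $\sum_j(u_j\cdot v)^2\le D|v|^2$ for all $v$.

**Definition 4 (Spread family)** A family of at most $\alpha$ unit vectors is *spread* if it has frame bound $\ell$ and $|u_j\pm u_k|\ge1/\ell$ for all $j\ne k$ and both signs.

**Lemma 1** *Let $(u_j)$ and $(v_j)$ be families of unit vectors with frame bound $D$ and $u_j\cdot v_j\ge0$. Let $f_j\in L^2(\gamma)$ be real functions of one variable. Put $\Delta_j=f_j(u_j\cdot Z)-f_j(v_j\cdot Z)$ and $b_j=\int tf_j(t)\,d\gamma(t)$. Then*

$$\operatorname{Var}\sum_jf_j(u_j\cdot Z)\le D\sum_j\operatorname{Var}f_j,$$

$$\mathbb E\Big(\sum_j\Delta_j-\sum_jb_j(u_j-v_j)\cdot Z\Big)^2\le4D\sum_j\mathbb E\Delta_j^2.$$

**Proof** Expand $f_j$ in normalized Hermite polynomials, with coefficients $f_{jn}$. The degree $n$ part of $f_j(u_j\cdot Z)$ corresponds isometrically to $f_{jn}u_j^{\otimes n}$. For any tensors $A_j$, the frame bound gives

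$$\Big\|\sum_j u_j\otimes A_j\Big\|^2\le D\sum_j\|A_j\|^2.\tag{3}$$

Summing over $n\ge1$ proves the first claim.

In the second claim, degrees 0 and 1 vanish. For $n\ge2$, write

$$u^{\otimes n}-v^{\otimes n}=u\otimes\big(u^{\otimes(n-1)}-v^{\otimes(n-1)}\big)+(u-v)\otimes v^{\otimes(n-1)}.$$

Each term on the right has norm at most that of the left side, because $2-2(u\cdot v)^n$ is nondecreasing in $n$. Apply Eq. (3) to the first factor of the first term and to the last factor of the second term. Then sum over $n$. □

In the next two lemmas, $(u_j)$ is spread, the $t_j$ are arbitrary real numbers, and

$$h_j=\mathbf 1[u_j\cdot Z>t_j],\qquad a_j=e^{-t_j^2/2}.$$

**Lemma 2** *If $\varphi_j\in[-\pi,\pi]$ and $A=\sum_j a_j\varphi_j^2\ge\Lambda$, then $\big|\mathbb E\exp(\mathrm i\sum_j\varphi_jh_j)\big|=o(1)$.*

**Proof** The units with $|t_j|>2\sqrt\ell$ are constant outside an event of probability $1/\alpha$, and they contribute $O(1/\alpha)$ to $A$. Discard them, so that now $A\ge\Lambda/2$.

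Put $r=\ell^2/A$ and write $Z=\sqrt{1-r^2}\,Z_0+rZ_1$ with independent standard Gaussians $Z_0,Z_1$. Then

$$h_j=\mathbf 1[u_j\cdot Z_1>s_j],\qquad s_j=\big(t_j-\sqrt{1-r^2}\,u_j\cdot Z_0\big)/r.$$

On $[-\ell,\ell]$, the density of $s_j$ is $(1+o(1))\,ra_j/\sqrt{2\pi}$. Define

$$I=\{j:|s_j|\le\ell\},\qquad \epsilon_j=\sum_{k\in I\setminus\{j\}}(u_j\cdot u_k)^2.$$

For $k\ne j$, the conditional standard deviation of $u_k\cdot Z_0$ given $u_j\cdot Z_0$ is at least $1/(2\ell)$. Hence $\Pr(k\in I\mid j\in I)=O(r\ell^2)$. Together with the frame bound, this gives

$$\mathbb E\sum_{j\in I}\varphi_j^2=O(\ell^3),\qquad \mathbb E\sum_{j\in I}\varphi_j^2\epsilon_j=O(r\ell^6).\tag{4}$$

Condition on $Z_0$. The units outside $I$ are constant except with probability $\alpha e^{-\ell^2/2}$. Let $Q$ be the Gram matrix of $(u_j)_{j\in I}$, let $(\mathbf e_j)$ be the standard basis of $\mathbb R^I$, and put $y_j=Q^{1/2}\mathbf e_j$. The vector $(u_j\cdot Z_1)_{j\in I}$ has the law of $(y_j\cdot G)_{j\in I}$ for a standard Gaussian $G$. The $y_j$ are unit vectors with frame bound $\ell$, they satisfy $y_j\cdot\mathbf e_j\ge0$, and

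$$|y_j-\mathbf e_j|^2=\big((Q^{1/2}-\mathrm{Id})^2\big)_{jj}\le\big((Q-\mathrm{Id})^2\big)_{jj}=\epsilon_j.$$

By Lemma 1 and Eq. (2), there are numbers $\beta_j$ such that, in law,

$$\sum_{j\in I}\varphi_jh_j=\sum_{j\in I}\big(\varphi_j\mathbf 1[G_j>s_j]+\beta_jG_j\big)+R,\qquad \mathbb E(R^2\mid Z_0)\le4\ell\sum_{j\in I}\varphi_j^2\sqrt{\epsilon_j}.$$

By Eq. (4) and the Cauchy–Schwarz inequality, $\mathbb ER^2=o(1)$. The summands preceding $R$ are conditionally independent.

Consider one summand $\psi(g)=\varphi\mathbf 1[g>s]+\beta g$ with $|s|\le1$. For independent standard Gaussians $g,g'$,

$$1-|\mathbb Ee^{\mathrm i\psi(g)}|^2=\mathbb E\big[1-\cos(\psi(g)-\psi(g'))\big]\ge c\varphi^2$$

with an absolute constant $c>0$. When $|\beta|\ge|\varphi|/8$, this follows by restricting to $g,g'\in(1,2)$. Otherwise, restrict to $g\in(s,s+1)$ and $g'\in(s-1,s)$, where $|\psi(g)-\psi(g')|$ lies between $3|\varphi|/4$ and $5\pi/4$.

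The quantity to be bounded is therefore at most $\mathbb Ee^{-cW/2}+o(1)$, where $W=\sum_j\varphi_j^2\mathbf 1[|s_j|\le1]$. The mean of $W$ has order $\ell^2$, and Lemma 1 gives $\operatorname{Var}W\le\pi^2\ell\,\mathbb EW$. Thus $W\to\infty$ in probability. □

The next lemma is an analogue, for dependent bits, of the noise stability of weighted majority [11].

**Lemma 3** *Let $\tilde u_j$ be unit vectors such that the matrix with columns $u_j-\tilde u_j$ has operator norm at most $\Lambda^{-4}$. Put $\tilde h_j=\mathbf 1[\tilde u_j\cdot Z>t_j]$. Any threshold function takes the same value at $(h_j)$ and $(\tilde h_j)$ with probability $1-o(1)$, uniformly in its weights.*

**Proof** Let the weights be $c_j$, and omit the units of zero weight. If $\sum a_j\le\Lambda^2$, then Eq. (2) shows that some unit changes with probability at most $\Lambda^{-2}$. Otherwise, rescale the weights and the threshold so that

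$$\sum_ja_j\min(1,c_j^2)=\Lambda^2.\tag{5}$$

Some unit with $|c_j|>1$ changes with probability at most $\Lambda^{-2}$. Apply Lemma 1, with $D=2\ell$, to the other units. Here $b_j=c_ja_j/\sqrt{2\pi}$, so the linear term has second moment at most $\Lambda^{-6}$. The remainder has second moment at most $8\ell\Lambda^{-2}$. Hence $\sum c_j\tilde h_j$ is within 1 of $\Sigma=\sum c_jh_j$ with probability $1-o(1)$.

It remains to show that $\Sigma$ is rarely within 1 of the threshold. Esseen's inequality [12] states that

$$\sup_t\Pr(|\Sigma-t|\le1)\le C\int_{-1}^1|\mathbb Ee^{\mathrm i\omega\Sigma}|\,d\omega$$

for an absolute constant $C$. Take $\omega$ uniform on $[-1,1]$, and let $\varphi_j$ be $\omega c_j$ reduced modulo $2\pi$ to $[-\pi,\pi]$. Put $\delta=\sqrt{2/\Lambda}$.

For each $j$, the event $|\varphi_j|<\delta\min(1,|c_j|)$ has probability $O(\delta)$. By Markov's inequality, with probability $1-O(\delta)$ such indices carry at most half of the sum in Eq. (5). In that case $\sum a_j\varphi_j^2\ge\Lambda$, and Lemma 2 applies. □

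### 4.2. Decomposition of the weights

Let $w_1,\dots,w_K$ be unit vectors, with $K\le\kappa_0\alpha/\ell$. For a subspace $V$, write

$$w_j=v_j+\tau_ju_j,\qquad v_j\in V,\quad u_j\perp V,\quad |u_j|=1,\quad \tau_j\ge0.$$

Call $j$ *live* if $\tau_j>1/\alpha$. Define the potential

$$\Phi=\sum_j\ln^+(\alpha\ell\tau_j),\qquad \ln^+=\max(\ln,0).$$

**Lemma 4** *There are families $\mathcal V_c$ of subspaces, independent of the $w_j$, with $|\mathcal V_c|\le2^ce^{cd}$ for each integer $c\ge0$. Each member of $\mathcal V_c$ contains the first $m$ coordinate axes and has dimension at most $m+c$. For any $w_1,\dots,w_K$ there are $c$ and $V\in\mathcal V_c$ such that the live $u_j$ form a spread family and*

$$2c+\Phi\le K\ell+o(\alpha).\tag{6}$$

**Proof** For every integer $n\ge1$, fix an $e^{-n}$-net of the unit sphere with at most $e^{(n+1)d}$ points. Start from the span of the first $m$ axes. A *move* adjoins a point of the $n$th net, at price $n+1$. Let $\mathcal V_c$ consist of the subspaces reachable at total price $c$. This family has the stated size. A move increases no $\tau_j$.

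While the live family is not spread, one of two cases applies.

1. *Two live vectors satisfy $|u_j\pm u_k|<1/\ell$ for some sign.* Let $a<1/\ell$ be the largest of this distance, $1/(\alpha\ell\tau_j)$, and $1/(\alpha\ell\tau_k)$. Put $n=\lceil\ln(1/a)\rceil\ge\ln\ell$, and adjoin a point of the $n$th net within $a$ of $u_j$. Both $\tau_j$ and $\tau_k$ are multiplied by at most $2a$. By the choice of $a$, each of their terms in $\Phi$ decreases by at least $\ln(1/(2a))\ge n-2$. The total decrease is at least $2(n-2)$, at price $n+1$.

2. *The sum of $u_ju_j^{\mathsf T}$ over the live indices has an eigenvalue above $\ell$.* Adjoin a point $v$ of the first net within $1/e$ of a corresponding unit eigenvector. Then $\sum_{\rm live}(u_j\cdot v)^2\ge\ell/2$. Each live $\tau_j$ is multiplied by at most $\sqrt{1-(u_j\cdot v)^2}$. Its term in $\Phi$ was at least $\ln\ell$, so it decreases by at least $(u_j\cdot v)^2/2$. The total decrease is at least $\ell/4$, at price 2.

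In either case, twice the price is at most $1+o(1)$ times the decrease. Initially $\Phi\le K(\ell+\ln\ell)$, and always $\Phi\ge0$. The process therefore stops, and Eq. (6) holds. □

### 4.3. Sampling estimates

Let $P_N$ be the empirical law of $(X_i,\xi_i)$, and let $P$ be the true law.

**Lemma 5** *Fix a large $\alpha$, an integer $M\ge1$, and $\mu\in[1/\alpha,1/4]$. There is an absolute constant $C$ such that the following hold with probability tending to 1 as $d\to\infty$.*

*(a) Every Boolean combination $A$ of $M$ half-spaces satisfies $|(P_N-P)(A\times\{y\})|\le C\sqrt{M\ell/\alpha}$ for $y=0,1$.*

*(b) Every such $A$ with $\gamma(A)\le\mu$ contains at most a fraction $C(1+M\ell/\alpha)/\ln(1/\mu)$ of the inputs.*

*(c) Let $\mathcal G$ be a finite family of positive functions $g(x,y)$, chosen independently of the sample, with $\int g\,dP\le1$. Then every $g\in\mathcal G$ satisfies $\int\ln g\,dP_N\le N^{-1}\ln|\mathcal G|+1/\ell$.*

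**Proof** By Sauer's lemma, the sets $A$ have at most $2^{2^M}(en/(d+1))^{M(d+1)}$ traces on $n>d$ points. Part (a) is the Vapnik–Chervonenkis inequality [13] for this growth function.

For (b), draw $\lfloor N/\mu\rfloor$ additional inputs. A set of measure at most $\mu$ contains at most $2N$ of them with probability at least $1/2$. Its trace on the pooled sample then has at most $3N$ points. Under a random permutation of the pooled sample, a given such trace has at least $tN$ points among the first $N$ with probability at most $8^N\mu^{tN}$. There are at most $e^{3M\ell d}$ traces for large $d$. A union bound proves (b).

Part (c) follows from Markov's inequality for $\prod_i g(X_i,\xi_i)$ and a union bound. □

### 4.4. Proof of Theorem 1(a)

Let $F$ be consistent, with $\kappa(F)\le\kappa_0$. It is a Boolean function of $K\le\kappa(F)\alpha/\ell$ perceptrons with unit weights $w_j$ and thresholds $\theta_j$. Infinite thresholds represent constants. Apply Lemma 4.

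**Rounding.** Set $\tau_j=0$ for the units that are not live, and truncate the thresholds to $[-\ell,\ell]$. Round $\theta_j$, the live $\tau_j$, and the coordinates of $v_j$ in a fixed orthonormal basis of $V$ to a grid of mesh $\alpha^{-2}$. The $\tau_j$ are rounded down. Each perceptron changes on measure $O(1/\alpha)$, so the network changes on measure $o(1)$.

Given the projection $x_V$ of the input onto $V$, the teacher and the rounded nonlive units are constant. Each rounded live unit has the form

$$\mathbf 1[u_j\cdot x>t_j(x)],\qquad t_j(x)=(\theta_j-v_j\cdot x)/\tau_j.$$

The *profile* of $F$ consists of $K$, $c$, the live set, the grid values, and the Boolean output function. There are $O_\alpha(1)$ profiles.

**Two approximations.** The *fine* approximation $F_1$ replaces each live $u_j$ by a nearest point of a fixed $1/(\alpha\tau_j)$-net of the unit sphere of $V^\perp$. Then $\gamma(F\ne F_1)=o(1)$. For each profile, the number of pairs $(V,F_1)$ is at most

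$$\exp\big((c+\Phi)d+O_\alpha(1)\big).\tag{7}$$

The *coarse* approximation $F_2$ replaces the matrix of live $u_j$ by a nearest point of a fixed $\Lambda^{-4}$-net, in operator norm, of the spread families in $V^\perp$. This net has at most $(3\sqrt\ell\Lambda^4)^{Kd}$ points. For each profile, the number of pairs $(V,F_2)$ is therefore at most

$$\exp\big((c+o(\alpha))d+O_\alpha(1)\big).\tag{8}$$

If $F$ has one hidden layer, then Lemma 3, applied conditionally on $x_V$, gives

$$\gamma(F\ne F_2)=o(1).\tag{9}$$

**The scrambled region.** Suppose that $F$ is a cascade, and put $a(x)=\sum_{\rm live}e^{-t_j(x)^2/2}$. Select each live index independently with probability $\Lambda^{-2}$. For each selected $j$, take the slab $\{|t_j(x)|<R_j\}$, where the $R_j$ are independent and $\Pr(R_j>t)=e^{-t^2/2}$ for $t\ge0$. Let $G$ be the union of these slabs, and let $B$ be its complement. Then

$$\Pr(x\in G)\le a(x)/\Lambda^2,\qquad \Pr(x\in B)\le e^{-a(x)/\Lambda^2}.$$

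By Markov's inequality, some choice uses at most $4K/\Lambda^2$ slabs and satisfies

$$\gamma(G\cap\{a<\Lambda\})\le4/\Lambda,\qquad \gamma(B\cap\{a>\Lambda^3\})\le4e^{-\Lambda}.$$

Fix one such choice for each profile and each $V$. Now condition on $x_V$. Apply Eq. (2) on $B$, and apply Lemma 2 with all $\varphi_j=\pi$ on $G$. This gives

$$\gamma(B\cap\{F\ne F_2\})=o(1),\qquad \gamma(G\cap\{F\ne T\})=\tfrac12\gamma(G)+o(1).\tag{10}$$

**Counting.** Fix a small $\zeta>0$ and put

$$L_\zeta(q)=-\eta\ln(q+\zeta)-(1-\eta)\ln(1-q+\zeta).$$

Let $A$ be $\mathbb R^d$, $B$, or $G$, and let $F'$ be one of the two approximations, with $\gamma(A\cap\{F\ne F'\})=o(1)$. For $x\in A$, define

$$g(x,y)=\frac{\mathbf 1[F'(x)\oplus T(x)=y]+\zeta}{\gamma(F'\oplus T=y\mid A)+\zeta}.$$

If $\gamma(A)=0$, take $g=1$ there and read terms multiplied by $\gamma(A)$ as zero. For each $y$, the integral of $g(\cdot,y)$ over $A$ is $\gamma(A)$.

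Consistency means that $F(X_i)\oplus T(X_i)=\xi_i$. The set $A\cap\{F\ne F'\}$ is a combination of $O(\alpha/\ell)$ half-spaces, so Lemma 5(b) shows that it contains a fraction $o(1)$ of the inputs. The set $A$ uses $o(\alpha/\ell)$ half-spaces, so Lemma 5(a) applies to it with error $o(1)$. Consequently,

$$\int_{A\times\{0,1\}}\ln g\,dP_N\ge\gamma(A)\,L_\zeta\big(\gamma(F\ne T\mid A)\big)-o(1).\tag{11}$$

Here $F'$ was replaced by $F$ on the right, using the fact that $L_\zeta$ is Lipschitz. Lemma 5(c) is now applied for every profile, with the counts in Eqs. (7) and (8).

1. *Multilayer networks.* Use $F_1$ on $\mathbb R^d$. By Eq. (6),
$$L_\zeta(\operatorname{err}F)\le(c+\Phi)/\alpha+o(1)\le\kappa(F)+o(1).$$

2. *One hidden layer.* Use $F_2$ on $\mathbb R^d$, as Eq. (9) permits. By Eq. (6),
$$2L_\zeta(\operatorname{err}F)\le2c/\alpha+o(1)\le\kappa(F)+o(1).$$

3. *Cascades.* Put $b=\gamma(B)$ and $q=\gamma(F\ne T\mid B)$. By Eq. (10), $\operatorname{err}(F)=bq+(1-b)/2+o(1)$. First use $F_2$ on $B$, with $g=1$ on $G$. Then use $F_1$ on both $B$ and $G$. The two bounds are
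$$bL_\zeta(q)\le c/\alpha+o(1),\qquad bL_\zeta(q)+(1-b)L_\zeta(\tfrac12)\le(c+\Phi)/\alpha+o(1).$$
Adding them and using Eq. (6) gives
$$2bL_\zeta(q)+(1-b)L_\zeta(\tfrac12)\le\kappa(F)+o(1).$$

Finally, for any $q\in[0,1]$, the number $\hat q=(q+\zeta)/(1+2\zeta)$ lies in $(0,1)$ and satisfies $|\hat q-q|\le\zeta$ and $L_\zeta(q)\ge L(\hat q)-2\zeta$. Choosing $\zeta$ small and then $\alpha$ large proves all three cases. □

## 5. Construction

A *design* is a network that reads $x_1,\dots,x_m$ and a vector $z\in\mathbb R^n$, with $n$ independent of $d$. It becomes a network on $\mathbb R^d$ after the substitution $z=W(x_{m+1},\dots,x_d)$, where $W$ has orthonormal rows. Its type, size, and error do not depend on $W$. It remains to choose $W$ so that few training samples are misclassified.

### 5.1. Reweighting

Let $S$ be a random vector and let $f(s,z)\in\{0,1\}$ be a loss. Define

$$\operatorname{val}(S,f)=\limsup_{d\to\infty,\ N/d\to\alpha}\ \mathbb E\min_W\frac1N\sum_{i=1}^Nf(S_i,WX_i).$$

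Here the $S_i$ are independent copies of $S$, the $X_i$ are independent standard Gaussians in $\mathbb R^d$ that are also independent of the $S_i$, and $W$ has $n$ orthonormal rows. If $n=0$, the value is $\mathbb Ef(S)$.

One sample changes the minimum by at most $1/N$. By McDiarmid's inequality [14], each one-sided deviation of size $t$ from the mean has probability at most $e^{-2Nt^2}$.

A *reweighting* of the first $k$ coordinates is a bounded function $\rho(s,z)\ge0$, $z\in\mathbb R^k$, with $\int\rho(s,z)\,d\gamma(z)=1$ for every $s$. Let $S'$ be obtained by appending to $S$ a vector with conditional law $\rho(S,\cdot)\gamma$. The loss is then regarded as a function of $S'$ and the remaining $n-k$ coordinates.

For a $k\times k$ matrix $Q$ with $\|Q\|<1$, let $Z,Z'$ be jointly Gaussian standard vectors, independent of $S$, with $\mathbb EZZ'^{\mathsf T}=Q$. Put

$$I=\mathbb E[\rho(S,Z)\ln\rho(S,Z)],\qquad J(Q)=\mathbb E\ln^+\mathbb E[\rho(S,Z)\rho(S,Z')\mid S].$$

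The reweighting has *defect* $\zeta\ge0$ if, for all such $Q$,

$$\alpha\min\{I,J(Q)\}+\tfrac12\ln\det(\mathrm{Id}-QQ^{\mathsf T})\le\zeta.\tag{12}$$

The next lemma adapts the second moment argument of Montanari and Zhou [15] so that it can be iterated.

**Lemma 6** *If $\rho$ has defect $\zeta$, then $\operatorname{val}(S,f)\le\operatorname{val}(S',f)+\sqrt{\zeta/\alpha}$.*

**Proof** Fix $\delta>0$ and put $v=\operatorname{val}(S',f)$. For a matrix $W$ with $k$ orthonormal rows, let $\mathcal A_W$ be the event that

- $\prod_i\rho(S_i,WX_i)\le e^{N(I+\delta)}$, and
- $W$ can be completed to $n$ orthonormal rows with average loss at most $v+\delta$.

Let $\mathcal Z$ be the Haar average over $W$ of $\mathbf 1_{\mathcal A_W}\prod_i\rho(S_i,WX_i)$.

For fixed $W$, weight the law of the sample by this product. The pairs $(S_i,WX_i)$ become independent copies of $S'$, and the orthogonal components of the $X_i$ remain independent standard Gaussians. The law of large numbers and McDiarmid's inequality therefore give $\mathbb E\mathcal Z\to1$. Write $\mathbf S=(S_i)$. Since $\mathbb E(\mathcal Z\mid\mathbf S)\le1$, this conditional mean exceeds $1/2$ with probability tending to 1.

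A pair $W,W'$ with $Q=WW'^{\mathsf T}$ contributes to $\mathbb E(\mathcal Z^2\mid\mathbf S)$ at most $e^{N(I+\delta)}$. It also contributes at most $\prod_i\mathbb E[\rho(S_i,Z)\rho(S_i,Z')\mid S_i]$. These factors are bounded and continuous on the compact set $\|Q\|\le1$. By the uniform law of large numbers, with probability tending to 1 the product is at most $e^{N(J(Q)+\delta)}$ for all $Q$.

For independent Haar matrices, $Q$ has density proportional to $\det(\mathrm{Id}-QQ^{\mathsf T})^{(d-2k-1)/2}$, with a normalizing factor polynomially bounded in $d$ [16]. By Eq. (12), $\mathbb E(\mathcal Z^2\mid\mathbf S)\le e^{\zeta d+2\delta N}$ with probability tending to 1. The Cauchy–Schwarz inequality gives

$$\Pr(\mathcal Z>0)\ge\tfrac18e^{-\zeta d-2\delta N}.$$

On this event the minimum loss is at most $v+\delta$. McDiarmid's inequality now yields $\operatorname{val}(S,f)\le v+\delta+\sqrt{\zeta/(2\alpha)+\delta}$. Let $\delta\to0$. □

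In the applications, $S$ is initially $(x_1,\dots,x_m,Y)$, and $f$ indicates that the final output differs from $Y$. Coordinates are appended to $S$ as the design grows.

### 5.2. Slabs

**Lemma 7** *Fix $q\in(0,1/2)$. Consider a cascade or one-hidden-layer design whose output is determined by $S$, and an event $B$ determined by $S$. Put $\pi_S=q$ if the output differs from $Y$, and $\pi_S=1-q$ otherwise. The design can be extended, within its type, by at most*

$$\big(2\,\mathbb E[\mathbf 1_B\ln(1/\pi_S)]+o(1)\big)\,\alpha/\ell$$

*perceptrons on new coordinates, so that:*

*(a) for Gaussian new coordinates, the output changes with probability $q$, whatever $S$ is;*

*(b) after reweightings of defect 0, the probability that $B$ occurs and the output differs from $Y$ is at most $1/(q\ell^2)$.*

**Proof** Each new coordinate $z_j$ carries one slab $\{|z_j|<r_j\}$, which costs two perceptrons. In a cascade, the slab flips the output. In a one-hidden-layer network, a sufficiently large weight lets the slab set the output to 1 or to 0.

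The slabs will sample a continuous-time Markov chain on the output bit.

- For a cascade, the bit flips at rate 1 until a time $t$ with $(1-e^{-2t})/2=q$.
- For one hidden layer, the bit is first set to 1 at rate 1, for a time $t$ with $1-e^{-t}=q/(1-q)$. It is then set to 0 at rate 1, for a time $t$ with $1-e^{-t}=q$.

A time interval of length $s$ within one phase is realized exactly by a slab of measure $(1-e^{-2s})/2$ or $1-e^{-s}$, respectively. Part (a) thus holds for every partition of the phases into intervals.

The reweightings are given by a Doob transform. Let $U_t(o,y)$ be $\ell^{-2}$ plus the probability that the chain ends in $y$ when its state at time $t$ is $o$. For an interval $[t,t']$, with output $o$ before its slab and $o'$ after it, put

$$\rho=U_{t'}(o',Y)/U_t(o,Y)\ \text{ on }B,\qquad \rho=1\ \text{ off }B.$$

On $B$, the product of the reweightings telescopes to

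$$\frac{\ell^{-2}+\mathbf 1[\text{final output}=Y]}{\ell^{-2}+\pi_S}\le\frac1{\pi_S}.$$

This gives the probability bound in (b). Taking the expected logarithm under the reweighted law shows that the quantities $I$ of all steps sum to at most $\mathbb E[\mathbf 1_B\ln(1/\pi_S)]$.

The quantity $I$ of a step is continuous in $t'$. End each interval as soon as $I$ reaches $(\ell-9\ln\ell)/\alpha$, its length reaches $\ell^2/\alpha$, or its phase ends. This gives the stated number of perceptrons.

It remains to check Eq. (12), in which $Q$ is now a scalar. Put $\lambda=\sqrt{1-Q^2}$. If $\lambda\le\ell^9/\alpha$, then $\alpha I+\ln\lambda\le0$.

Suppose that $\lambda>\ell^9/\alpha$. Let $\chi$ be the indicator of the slab, and let $\Delta\le\ell^2/\alpha$ be its measure. Then $\rho=1+\beta(S)(\chi-\Delta)$ with $|\beta|\le2\ell^2$. The covariance of $\chi(Z)$ and $\chi(Z')$ is $O(\Delta^2/\lambda)$, by the bound on the conditional density of $Z'$. Since $\chi$ is even, this covariance is a power series in $Q^2$ with nonnegative coefficients and no constant term. It is therefore $O(\Delta^2Q^2/\lambda)$, and

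$$\alpha J(Q)=O\!\left(\frac{\ell^8Q^2}{\alpha\lambda}\right)\le\frac{Q^2}2\le-\ln\lambda.\qquad\square$$

### 5.3. Counters

For $z\in\mathbb R^k$, put $\Sigma_t(z)=\sum_{j=1}^k\mathbf 1[z_j>t]$.

**Lemma 8** *Fix $\delta\in(0,1/4)$, an integer $M\ge2$, and $R\subseteq\mathbb Z/M\mathbb Z$. Suppose that*

$$\alpha/\ell^2\le k\le\alpha,\qquad s\le\alpha^{-\delta/2},\qquad se^{-t^2/2}\ge\alpha^{-1+\delta/2}.$$

*If $\mathrm{Id}-QQ^{\mathsf T}$ has at least $\delta k$ eigenvalues that are at least $s^2$, then for large $\alpha$,*

$$\big\|\Pr(\Sigma_t(Z)\bmod M\in R\mid Z')-|R|/M\big\|_2\le\alpha^{-10}.$$

**Proof** By Fourier expansion modulo $M$, it suffices to bound $\mathbb E(\chi(Z)\mid Z')$ for $\chi=\exp(\mathrm i\varphi\Sigma_t)$, where $\varphi=2\pi n/M$ and $0<n<M$.

There is an orthogonal projection $\Pi$ of rank at least $\delta k$ with $\mathrm{Id}-QQ^{\mathsf T}\succeq s^2\Pi$. Hence $Z=A+C$, where $C$ is Gaussian with covariance $s^2\Pi$ and is independent of $(A,Z')$. Let $C'$ be an independent copy of $C$. Jensen's inequality gives

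$$\|\mathbb E(\chi(Z)\mid Z')\|_2^2\le\mathbb E\,\chi(A+C)\overline{\chi(A+C')}.\tag{13}$$

Write $A=\sqrt{1-s^2}\,G+A_0$, with $G$ standard and $A_0$ an independent Gaussian of covariance $s^2(\mathrm{Id}-\Pi)$. Outside an event of probability $O(\alpha e^{-\ell^2/2})$, all coordinates of $A_0,C,C'$ have absolute value at most $s\ell$, and $|C-C'|^2\ge s^2\delta k$. Then

$$\sum_j|C_j-C_j'|\ge s\delta k/(2\ell).$$

Condition on such $A_0,C,C'$. The expectation in Eq. (13) becomes a product of factors $1-p_j+p_je^{\pm\mathrm i\varphi}$, where $p_j$ is the probability that the two $j$th bits differ. Here $p_j=o(1)$. Since $t^2\le2\ell$, each $p_j$ is also at least a constant times $|C_j-C_j'|e^{-t^2/2}$.

The product thus has modulus at most $\exp(-c\,\alpha^{\delta/2}/\ell^3)$, with $c=c(\delta,M)>0$. Both this bound and the exceptional probability decay faster than every power of $\alpha$. □

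Taking $Q=0$ shows that, for $t^2\le2(1-\delta)\ell$, the unconditional probability is also within $\alpha^{-10}$ of $|R|/M$.

### 5.4. Proof of Theorem 1(b)

Fix a small $\delta>0$. For a $k\times k$ matrix $Q$, let $s(Q)^2$ be the $\lceil\delta k\rceil$th largest eigenvalue of $\mathrm{Id}-QQ^{\mathsf T}$. Then

$$\tfrac12\ln\det(\mathrm{Id}-QQ^{\mathsf T})\le(1-\delta)k\ln s(Q).\tag{14}$$

For each type, a design with $\operatorname{val}=O(\ell^{-2})$ is constructed first.

**One hidden layer.** By continuity, assume $p\ne1/2$. If $p<1/2$, start from $T$ and apply Lemma 7 with $q=p$ and with $B$ the whole space. If $p>1/2$, start from the complement of $T$ and take $q=1-p$. The error is $p$, and the normalized size is at most $2L(p)+o(1)$.

**Multilayer networks.** By continuity, assume that $pM$ is an integer for some power $M$ of 2. Put $k=\lceil\alpha L(p)/((1-\delta)^2\ell)\rceil$, and use the design

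$$T\oplus\mathbf 1[\Sigma_0(z)\bmod M<pM].$$

The binary digits of $\Sigma_0$ are computed from the most significant one downward, with one threshold neuron each. The size is therefore $k+O(\ell)$, and the error is $p+o(1)$.

Let $\rho$ condition on the output being equal to $Y$. Then $I=L(p)+O(\alpha^{-10})$. If $s(Q)\ge\alpha^{-1+\delta/2}$, Lemma 8 gives $J(Q)=O(\alpha^{-10})$. Otherwise, the right side of Eq. (14) is at most $-\alpha L(p)$. The defect is thus $O(\alpha^{-9})$, and the reweighted loss is zero.

**Cascades.** Choose $b,q$ nearly attaining the infimum in Eq. (1). After a small perturbation, $0<b<1$ and $q\ne1/2$. Choose $a$ with $\gamma(|x_1|>a)=b$. The design has three stages.

1. Apply Lemma 7 with $B=\{|x_1|>a\}$. Start from $T$ with parameter $q$ if $q<1/2$, and from its complement with parameter $1-q$ otherwise. This stage has normalized size at most $2bL(q)+o(1)$.

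2. Let $k$ be the least even integer with $(1-\delta)^2k\ell\ge\alpha(1-b)\ln2$. On $k$ new coordinates, append the perceptrons
$$\mathbf 1[z_j>t],\qquad t=\sqrt{2(1-\delta)\ell}\;x_1/a.$$
On $|x_1|\le a$, let $\rho$ condition on the output being equal to $Y$. Elsewhere let $\rho=1$.

3. Apply Lemma 7 on the whole space, with parameter $\delta$.

To bound the defect of stage 2, define $v\in[0,1]$ by

$$s(Q)=\alpha^{-1+\delta/2+(1-\delta)v^2},$$

taking $v=0$ or $v=1$ if $s(Q)$ lies below or above this range. On $|x_1|<va$, Lemma 8 gives $\mathbb E[\rho(S,Z)\rho(S,Z')\mid S]\le1+O(\alpha^{-10})$.

Since the Gaussian density decreases with $|x_1|$, the set $va\le|x_1|\le a$ has measure at most $(1-v)(1-b)$. On this set, $\rho\le2+O(\alpha^{-10})$. Hence

$$J(Q)\le(1-v)(1-b)\ln2+O(\alpha^{-10}).$$

Also $\ln s(Q)\le-(1-\delta)(1-v)\ell$. By Eq. (14) and the choice of $k$, the defect is $O(\alpha^{-9})$.

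If $|x_1|\ge(1+2\delta)a$, then $t^2\ge2(1+\delta)\ell$. All $k$ new bits are then equal with probability $1-o(1)$, and their exclusive-or is 0. The zone $a<|x_1|<(1+2\delta)a$ has measure at most $2\delta$. The reweighted loss after stage 2 is therefore at most $3\delta$ for large $\alpha$.

It follows that stage 3 has normalized size $O(\delta\ln(1/\delta))$, and it reduces the reweighted loss to at most $1/(\delta\ell^2)$. The complete design satisfies

$$\operatorname{err}=bq+\tfrac{1-b}2+O(\delta),\qquad \kappa\le2bL(q)+(1-b)\ln2+O(\delta\ln(1/\delta)).$$

**Removal of the remaining mistakes.** In all three cases, Lemma 6 and McDiarmid's inequality give, with probability tending to 1, a matrix $W$ with $O(N/\ell^2)$ training mistakes. These are removed by Baum's slab construction [5].

Divide the misclassified inputs into $O(\alpha/\ell^2)$ groups, each having at most $d$ points and a common label. The inputs are almost surely in general position, so each group lies on a hyperplane containing no other input. A sufficiently thin slab around that hyperplane contains no other input and has arbitrarily small measure.

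In a cascade, these slabs flip the output. In the other types they override it, with one additional output neuron in the multilayer case. The network becomes consistent, its normalized size increases by $O(1/\ell)$, and its error changes by an arbitrarily small amount. Taking $\delta$ small and then $\alpha$ large completes the proof. □

## 6. Conclusion

The relation between size and generalization of consistent networks was determined for three constructive architectures. The results assume Gaussian inputs, a fixed teacher of the same type, independent label noise, and the limit $d\to\infty$ followed by $N/d\to\infty$.

At a prescribed error, one hidden layer needs twice as many neurons as a multilayer network, and the cascade lies between them. The smallest cascade is tempered below $\eta_c$ and catastrophic above it. In this setting, neuron count alone is therefore not a safe criterion for comparing cascades.

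The lower bounds apply to the output of every learning algorithm of the corresponding type, including that of [1]. Whether the curves can be attained in polynomial time is not settled here, nor is the error of the smallest cascade exactly at $\eta_c$.
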